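# The Limits of Weighted Convergence for Large Estimated Covariances in Factor Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Inference in a large factor model uses an estimated $N\times N$ precision matrix only through weighted averages of its entries. Sufficient conditions for these averages to be accurate are known, but the attainable accuracy is not. This paper finds the minimax rates of weighted convergence, including logarithmic factors, over standard classes of sparse covariance matrices when $N\ge T$. Let $\rho_T$ be the minimax rate in the operator norm. We show that the factors can be estimated as efficiently as by oracle generalized least squares if and only if $\rho_T\to0$. The usual restriction $N=o(T^2)$ is unnecessary, even with non-Gaussian and serially dependent errors. The asymptotic variance of the efficient estimator can be estimated faster than $\rho_T$, but only by a logarithmic factor. When the factors are observed the gain can be polynomial, and the optimal rate has infinitely many phases.

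## 1 Introduction

The accuracy of sparse covariance estimation is well understood in matrix norms. With $N$ variables, $T$ observations and sparsity parameters $(m_N,q)$, the optimal operator-norm rate for $\Sigma$ and for $\Omega=\Sigma^{-1}$ is

$$\rho_T=m_N\,\omega_T^{1-q},\qquad \omega_T=\sqrt{\log N/T} \tag{1.1}$$

(Bickel and Levina 2008, Cai and Zhou 2012).

Bai and Liao (2013) observed that inference on structural parameters depends instead on a *weighted* error $A_1(\widehat\Omega-\Omega)A_2$, and that the weights can average the estimation error down. They proved such weighted convergence under a list of sufficient conditions. This leaves two questions open. How much averaging is possible? And exactly when does an unknown covariance cost nothing in efficiency? This paper answers both for the factor model.

### 1.1 Approximate factor model

Consider

$$Y_t=\Lambda f_t+u_t,\qquad t\le T, \tag{1.2}$$

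where $\Lambda=(\lambda_1,\dots,\lambda_N)'$ is $N\times r$, $\operatorname{cov}(f_t)=I_r$ and $\operatorname{cov}(u_t)=\Sigma$. An oracle who knows $(\Lambda,\Sigma)$ estimates $f_t$ by

$$f_t^*=\Pi Y_t,\qquad \Pi=J^{-1}\Lambda'\Omega,\qquad J=\Lambda'\Omega\Lambda .$$

Two weighted quantities govern feasible inference. The first is the score $\Lambda'\Omega u_t/\sqrt N$, which determines efficiency. The second is the diagonal matrix $V$ of ordered eigenvalues of $\Lambda'\Omega\Lambda/N$, which determines the standard errors.

### 1.2 Summary of contributions

First, the score has minimax rate $\min(1,\rho_T)$, and oracle efficiency is attainable if and only if $\rho_T\to0$. Bai and Liao (2013) require $\sqrt N\rho_T^2\to0$, which forces $N=o(T^2)$. They also require $q<1/2$ and a separation between the small and large entries of $\Sigma$. We remove these conditions and show that no estimator can remove the one that remains.

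Second, we find the minimax rate for $V$, in which the logarithm of (1.1) moves to the denominator. Third, we find the minimax rate for $a'\Omega b$ and for $V$ when the factors are observed. Table 1 gives the three rates under strict sparsity.

**Table 1.** Rates for $q=0$ and $m=m_N$, under the conditions of the theorems and with $\rho_T\le 1$

| Quantity | Factors | Bound from (1.1) | Minimax rate |
|---|---|---|---|
| $\Lambda'\Omega u_t/\sqrt N$ | latent or observed | $m\sqrt{N\log N/T}$ | $m\sqrt{\log N/T}$ |
| $V$ | latent | $m\sqrt{\log N/T}$ | $m/\sqrt{T\log m}$ |
| $V$ | observed | $m\sqrt{\log N/T}$ | $\sup_{k\ge1}\{\frac{m^2}{T}\log(1+\frac{N^{1-1/k}}{m^2})\}^{k/2}\wedge1$ |

Weighted principal components were also studied by Choi (2012) and Li et al. (2018). Consistent standard errors under cross-sectional dependence were given by Bai and Ng (2006) and Gonçalves and Perron (2020). These papers establish sufficient conditions. Among minimax results, Fan et al. (2015) treat quadratic and $\ell_r$ functionals of a sparse $\Sigma$. Fan et al. (2019) treat $\mu'\Omega\mu$ when $\Omega\mu$ is sparse, whereas our weights are dense. Kong and Valiant (2018), Hong et al. (2026) and Lu (2026) study related functionals without sparsity.

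Our estimators combine known devices. These are cross-fitting (Schick 1986), Fourier estimation of a null location (Cai and Jin 2010, Kotekal and Gao 2025), and higher-order bias correction (Robins et al. 2008, Kong and Valiant 2018, Koltchinskii and Li 2023). The threshold level in Section 5 follows Collier et al. (2017).

The main difficulty lies in the lower bounds, because the relevant mixtures over sparse matrices are in general far from the null model $\Sigma=I_N$. We differentiate along a path of Poisson priors and integrate by parts in hidden variables. The path counting was suggested by information percolation (Abbe and Boix-Adserà 2020, Polyanskiy and Wu 2020), whose results assume conditionally independent edge observations. Section 4 also uses moment matching, as in Lepski et al. (1999).

Section 2 states the problem. Sections 3–5 give the results, and Section 6 concludes. The proofs are in the appendices.

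We write $\|A\|$, $\|A\|_F$ and $\|A\|_1$ for the operator norm, the Frobenius norm and the maximum absolute row sum. We put $U=(u_1,\dots,u_T)$ and $F=(f_1,\dots,f_T)'$. The constants $c,C>0$ may change between lines and depend only on the constants in the assumptions.

## 2 The Problem of Optimal Weighted Convergence

Fix $q\in[0,1)$, a known $r\geq 1$, and $M\ge4r$. For $m_N\ge1$, and with $0^0=0$, define

$$\mathcal U=\Big\{\Sigma:\ \lambda_{\min}(\Sigma)\ge1/M,\ \|\Sigma\|_1\le M,\ \max_i\sum_{j\ne i}|\Sigma_{ij}|^q\le m_N\Big\},$$

$$\mathcal L=\Big\{\Lambda:\ \max_i\|\lambda_i\|\le M,\ \lambda_{\min}(\Lambda'\Lambda/N)\ge1/M\Big\}.$$

Let $s=m_NT^{q/2}$. This is the number of entries of size $T^{-1/2}$ that the sparsity constraint allows in a row. The following condition is maintained throughout.

**Assumption 2.1.** $N\ge T\to\infty$, $\log N=T^{o(1)}$, and $s^2\le N^{1-\delta}$ for a fixed $\delta\in(0,1)$.

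We use two sets of distributional conditions.

**Assumption 2.2.** (i) $(f_t,u_t)$ is strictly stationary with mean zero, $Eu_tf_t'=0$ and $\min_{i,j}\operatorname{var}(u_{it}u_{jt})\ge c$.

(ii) For $x>0$, both $P(|u_{it}|>x)$ and $P(|f_{jt}|>x)$ are at most $\exp\{-(x/C)^c\}$.

(iii) The strong mixing coefficients satisfy $\alpha(h)\le\exp(-ch^c)$.

(iv) $N^{-1/2}(u_t'u_{t'}-Eu_t'u_{t'})$ and $N^{-1/2}\Lambda'u_t$ have uniformly bounded fourth moments.

**Assumption 2.3.** The vectors $f_t\sim\mathcal N(0,I_r)$ and $u_t\sim\mathcal N(0,\Sigma)$, $t\le T$, are mutually independent.

Assumption 2.3 implies Assumption 2.2, so the lower bounds proved under it also hold in the larger model.

Stochastic orders are uniform, meaning that they hold along every sequence of parameters in $\mathcal L\times\mathcal U$. We call $r_T$ the *minimax rate* if two conditions hold. Some estimator has error $O_p(r_T)$. For large $T$, every estimator, randomized or not, has error at least $cr_T$ with probability at least $c$ at some parameter value.

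Our starting point is the following known result.

**Lemma 2.1** (Fan et al. 2013, Section 3 and its appendix). *Under Assumption 2.2, let $\widehat\Lambda$ and $\widehat\Sigma$ be the principal components loadings and the thresholded residual covariance (POET), computed from at least $cT$ consecutive periods. Then $\|\widehat\Sigma-\Sigma\|=O_p(\rho_T)$. Moreover $\max_i\|\widehat\lambda_i-H_0\lambda_i\|=O_p(\omega_T)$ for a matrix with $H_0'H_0=I_r+O_p(\omega_T)$.*

We may therefore take $H_0$ orthogonal. We always truncate the eigenvalues of $\widehat\Sigma$ to $[1/M,M]$, which at most doubles its error. Then $\widehat\Omega=\widehat\Sigma^{-1}$ satisfies $\|\widehat\Omega-\Omega\|=O_p(\rho_T\wedge1)$.

## 3 Efficient Estimation of the Factors

### 3.1 Weighted convergence of the score

Divide the periods into five consecutive blocks $\mathcal I_1,\dots,\mathcal I_5$ of equal length, up to rounding. For $l=1,5$, compute $(\widehat\Lambda_l,\widehat\Omega_l)$ from $\mathcal I_l$.

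**Theorem 3.1.** *(i) Under Assumption 2.2, take $l=5$ if $t\in\mathcal I_1\cup\mathcal I_2$ and $l=1$ otherwise. Then*
$$N^{-1/2}\Lambda'(\widehat\Omega_l-\Omega)u_t=O_p(\rho_T\wedge1).$$

*(ii) Suppose Assumption 2.3 holds and $s\ge(\log N)^3$. For large $T$, every $\Lambda\in\mathcal L$, every $t$ and every statistic $\widehat\xi$ of $(U,\Lambda)$,*
$$\sup_{\Sigma\in\mathcal U}P\Big(\|\widehat\xi-N^{-1/2}\Lambda'\Omega u_t\|\ge c(\rho_T\wedge1)\Big)\ge c .$$

Thus the weights remove the factor $\sqrt N$ and nothing more. Part (ii) allows the errors themselves to be observed. The condition $s\ge(\log N)^3$ is automatic when $q>0$.

**Remark 3.1.** In a panel regression with regressor $X_{it}=\lambda_{i1}b_t$ and $\|b\|^2=T$, the weighted error in Example 2.2 of Bai and Liao (2013) has the same form, with $Ub/\sqrt T$ in place of $u_t$. A rotation of the time axis shows that the lower bound applies to it as well.

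### 3.2 Cross-fitted weighted principal components

Let $g_t^{(l)}=\widehat\Lambda_l'\widehat\Omega_lY_t/N$. These two series estimate different rotations of $f_t$, so we align them on the middle block. Let $\widehat R$ be the least squares coefficient matrix of $g_t^{(1)}$ on $g_t^{(5)}$ over $\mathcal I_3$. Set

$$\widehat f_t=\widehat Rg_t^{(5)}\quad(t\in\mathcal I_1\cup\mathcal I_2),\qquad \widehat f_t=g_t^{(1)}\quad\text{otherwise}.$$

**Theorem 3.2.** *Suppose Assumption 2.2 holds and $\rho_T\to0$. There is a matrix $H$, the same for all $t$ and invertible with probability approaching one, such that*
$$\sqrt N\,(H^{-1}\widehat f_t-f_t^*)=O_p(\rho_T)$$
*for each $t$, and also in root mean square over $t$. In particular, if $J^{-1/2}\Lambda'\Omega u_t\to^d\mathcal N(0,I_r)$, then $J^{1/2}(H^{-1}\widehat f_t-f_t)\to^d\mathcal N(0,I_r)$.*

Here $N$ may grow faster than every power of $T$.

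### 3.3 A necessary and sufficient condition

To compare arbitrary $T\times r$ estimators $\widehat F$, we give each its best rotation:

$$\operatorname{Loss}(\widehat F)=\min_H\frac1T\sum_{t=1}^T(f_t-H\widehat f_t)'J(f_t-H\widehat f_t).$$

The oracle's loss converges to $r$.

**Theorem 3.3.** *Under Assumption 2.3, every estimator has $\operatorname{Loss}\ge r-o_p(1)$. An estimator with $\operatorname{Loss}=r+o_p(1)$ exists if and only if $\rho_T\to0$. The condition remains necessary when $\Lambda$ is known.*

## 4 Estimating the Asymptotic Covariance

The plug-in estimator of $V$ has error $O_p(\rho_T)$. A one-step correction needs a nearly unbiased estimator of $\Sigma$. The residual covariance is unsuitable, because removing the estimated factors shifts its entries by $O(1/N)$, and these shifts add up along the loadings. We use an entrywise transformation that removes tiny shifts and changes the other entries very little in expectation.

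Compute $(\widehat\Lambda,\widehat\Omega)$ from the first half of the sample. Let $\widehat\sigma_i$ be the mean of $Y_{it}^2$ over that half, minus $\|\widehat\lambda_i\|^2$. On the remaining $T_0+r$ periods, regress $Y_t$ on $\widehat\Lambda'Y_t$, and let $S$ be the residual cross-product matrix divided by $T_0$. With $\nu^2=T_0\log s/(2M^2)$, define

$$\widetilde\Sigma_{ij}=S_{ij}-\exp\Big(\frac{\nu^2\widehat\sigma_i\widehat\sigma_j}{2T_0}\Big)\frac{\sin(\nu S_{ij})}{\nu}. \tag{4.1}$$

Let $\widehat V$ contain the ordered eigenvalues of $\widehat\Lambda'(2\widehat\Omega-\widehat\Omega\widetilde\Sigma\widehat\Omega)\widehat\Lambda/N$.

**Theorem 4.1.** *Suppose Assumption 2.3 holds, $s\ge(\log N)^3$ and $\rho_T\log N\le1$. When only $Y_1,\dots,Y_T$ are observed, the minimax rate for $V$ is*
$$\rho_T^\sharp=\frac{m_N}{(T\log s)^{(1-q)/2}},$$
*and $\widehat V$ attains it.*

**Remark 4.1.** The ratio $\rho_T/\rho_T^\sharp$ is at most $\log N$. So estimating these $r$ numbers is almost as hard as estimating all of $\Omega$ in the operator norm.

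## 5 Weighted Convergence with Observed Factors

If the factors are observed, a regression reduces the problem to one with observed errors. We therefore suppose first that $u_1,\dots,u_T$ are the data. For $k\ge1$, define

$$\ell_k=\log\Big(e+\frac{N^{1-1/k}}{s^2}\Big),\qquad \gamma_k^2=\frac{\min(s^2,N^{1-1/k})\,\ell_k^{1-q}}{T},\qquad R_T=1\wedge\sup_{k\ge1}\gamma_k^k .$$

### 5.1 The estimator

Let $k_*$ be the least $k$ with $N^{1-1/k}>s^2$, so that $2\le k_*\le1+1/\delta$. Split the sample into $k_*+1$ equal batches. The first gives the thresholding estimator $\widehat\Sigma$ of Bickel and Levina (2008), whose operator-norm error is $O_p(\rho_T)$. We truncate its eigenvalues as before. The other batches give sample covariances $S_1,\dots,S_{k_*}$.

Fix an odd $C^2$ function $\psi_0$ that vanishes on $[-1,1]$ and is the identity outside $[-2,2]$. Let $\psi(z)=\tau\psi_0(z/\tau)$ act entrywise, where $\tau=C_0\sqrt{\ell_{k_*}/T}$ and $C_0$ is a large constant. With $D_l=S_l-\widehat\Sigma$ and $B_l=S_l-\psi(S_l)$, define

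$$\widetilde\Omega=\sum_{j=0}^{k_*}(-1)^j\,\widehat\Omega D_1\widehat\Omega\cdots D_j\widehat\Omega\;-\;(-1)^{k_*}\,\widehat\Omega B_1\widehat\Omega\cdots B_{k_*}\widehat\Omega. \tag{5.1}$$

The term $j=0$ is $\widehat\Omega$. If $\rho_T>1$, take $\widetilde\Omega=\widehat\Omega$ instead.

### 5.2 The optimal rate

Call a unit vector $a$ *diffuse* if $\max_i|a_i|\le M^2/\sqrt N$. The normalized columns of any $\Lambda\in\mathcal L$ are diffuse.

**Theorem 5.1.** *Let $u_1,\dots,u_T$ be i.i.d. $\mathcal N(0,\Sigma)$ and observed.*

*(i) $a'(\widetilde\Omega-\Omega)b=O_p(R_T)$ for every choice of nonrandom unit vectors $a,b$.*

*(ii) For every diffuse $a$, the minimax rate for $a'\Omega a$ over $\mathcal U$ is $R_T$.*

**Remark 5.1.** Omitting the term of order $k$ in the expansion of $\Omega$ costs $\rho_T^k$. Estimating it without bias costs $N^{(k-1)/2}/T^{k/2}$. The theorem shows that there is no better option, apart from a logarithmic gain where the two costs meet. If $N=T^\kappa$ and $s=T^\sigma$ with $\sigma<1/2$, then up to logarithms $R_T=T^{-\beta}$, where
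$$\beta=\min_{k\ge1}\max\Big\{k\Big(\frac12-\sigma\Big),\ \frac12-\frac{(k-1)(\kappa-1)}2\Big\}.$$
Every order $k$ determines the rate for some $(\kappa,\sigma)$.

**Corollary 5.1.** *Under Assumption 2.3:*

*(i) If $F$ is observed, the minimax rate for $V$ is $R_T$.*

*(ii) Whether or not $F$ is observed, $V$ can be estimated consistently if and only if $\rho_T\to0$.*

*(iii) If $N\ge T^{1+\delta}$, then $R_T\asymp T^{-1/2}$ if and only if $\rho_T=O(T^{-1/4})$.*

## 6 Conclusion

The single condition $\rho_T\to0$ is necessary and sufficient for weighted convergence of the score, for efficient estimation of the factors, and for consistent standard errors. Within that region, the benefit from weighting depends on the weights and on whether the factors are observed.

The upper bounds of Sections 4 and 5 assume Gaussian, serially independent data and use $s$ for tuning. For $V$ with latent factors, Theorem 4.1 does not cover the ranges $1/\log N<\rho_T\ll1$ and $s<(\log N)^3$.

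## Appendix A: Upper Bounds

### A.1 Proofs of Theorems 3.1(i) and 3.2

Let $w$ be a random vector with $\|w\|\le1$, computed from a block on one side of $t$ at distance at least $T/6$. The covariance inequality for mixing sequences gives
$$|\operatorname{cov}(w_iw_j,u_{it}u_{jt})|\le C\alpha(\lfloor T/6\rfloor)^{1/2}=o(N^{-2}).$$
Hence $E(w'u_t)^2\le M+1$. Normalizing rows, we obtain for any $r\times N$ matrix $A$ computed from such a block

$$Au_t=O_p(\|A\|), \tag{A.1}$$

both for each such $t$ and in root mean square. Taking $A=\Lambda'(\widehat\Omega_l-\Omega)/\sqrt N$ proves Theorem 3.1(i).

Now let $H_l=\widehat\Lambda_l'\widehat\Omega_l\Lambda/N$ and $\Pi_l=(\widehat\Lambda_l'\widehat\Omega_l\Lambda)^{-1}\widehat\Lambda_l'\widehat\Omega_l$. By Lemma 2.1 and $\omega_T\le\rho_T$, the matrix $H_l$ is invertible with probability approaching one, and $\sqrt N\|\Pi_l-\Pi\|=O_p(\rho_T)$. Since $\Pi_l\Lambda=\Pi\Lambda=I_r$,
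$$H_l^{-1}g_t^{(l)}=\Pi_lY_t=f_t^*+(\Pi_l-\Pi)u_t .$$
The definition of $\widehat R$ gives
$$H_1^{-1}\widehat RH_5-I_r=\Big[\sum_{t\in\mathcal I_3}(\Pi_1-\Pi_5)u_t(\Pi_5Y_t)'\Big]\Big[\sum_{t\in\mathcal I_3}\Pi_5Y_t(\Pi_5Y_t)'\Big]^{-1}.$$
The second sum is $|\mathcal I_3|(I_r+o_p(1))$. By (A.1) and the Cauchy–Schwarz inequality, the whole expression is $O_p(\rho_T/\sqrt N)$. Theorem 3.2 follows with $H=H_1$. $\square$

### A.2 Entrywise functions of a sample covariance

**Lemma A.1.** *Let $S$ be the sample covariance of $T_0\asymp T$ independent $\mathcal N(0,\Sigma)$ vectors, where $\|\Sigma\|_1\le C$ and $\Sigma_{ii}\ge c$; $\Sigma$ may be singular. Let $g$ be odd and $C^2$ with $|g'|\le C$, and let $x,y$ be unit vectors.*

*(i) $|Eg(S_{ij})|\le C|\Sigma_{ij}|$.*

*(ii) If $|g''|\le C\kappa\sqrt T$ with $\kappa\ge1$, and $|c_{ij}|\le1$, then $\operatorname{var}\{\sum_{ij}c_{ij}x_iy_jg(S_{ij})\}\le C\kappa^2/T$.*

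*(iii) If $g=0$ on $[-\tau,\tau]$ with $T^{-1/2}\le\tau\le1$, then $E\|g(S)y\|^2\le C(1+Ne^{-cT\tau^2}/T)$.*

**Proof.** Write $S=UU'/T_0$ and let $U_i$ be row $i$ of $U$. Given $U_i$, we have $S_{ij}=\mu_j+\zeta_j$. Here $\mu_j=\Sigma_{ij}S_{ii}/\Sigma_{ii}$, and $(\zeta_j)$ is centered Gaussian with covariance at most $CS_{ii}I/T$. Since $Eg(\zeta_j)=0$, we have $|E[g(S_{ij})|U_i]|\le C|\mu_j|$. This proves (i).

For (iii), the same bound and the Gaussian Poincaré inequality give
$$E\Big(\sum_jy_jg(S_{ij})\Big)^2\le C\Big(\sum_j|\Sigma_{ij}y_j|\Big)^2+\frac CT\sum_jy_j^2P(|S_{ij}|>\tau)^{1/2}.$$
Sum over $i$. The first terms total at most $C$. In each column, at most $C/\tau$ entries of $\Sigma$ exceed $\tau/2$ in absolute value. For the others, Bernstein's inequality gives $P(|S_{ij}|>\tau)\le2e^{-cT\tau^2}$. This proves (iii).

For (ii), the gradient with respect to $U$ is $(A+A')U/T_0$, where $A_{ij}=c_{ij}x_iy_jg'(S_{ij})$. By the Poincaré inequality and symmetry, it suffices to show $E\|AU\|_F^2\le C\kappa^2T$.

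Write $U_j=(S_{ij}/S_{ii})U_i+U_j^\perp$. Given $U_i$, the rows $U_j^\perp$ are Gaussian and independent of $(S_{ij})_j$. With $\tilde g(z)=zg'(z)$, row $i$ of $AU$ therefore has expected squared norm at most
$$x_i^2T_0\Big\{C+E\Big[S_{ii}^{-1}\Big(\sum_jc_{ij}y_j\tilde g(S_{ij})\Big)^2\Big]\Big\}.$$
Because $E\zeta_jg'(\zeta_j)=0$, we have $|E[\tilde g(S_{ij})|U_i]|\le C|\mu_j|(1+\kappa\sqrt{S_{ii}})$. The conditional variance of the inner sum is at most
$$CT^{-1}S_{ii}\sum_jy_j^2E[1+\kappa^2TS_{ij}^2\,|\,U_i].$$
So the expression in braces is at most $C\kappa^2$. $\square$

### A.3 Upper bound in Theorem 4.1

Condition on the first half of the sample. By Lemma 2.1 and Bernstein's inequality, on an event of probability arbitrarily close to one,
$$\max_i\|\widehat\lambda_i-H_0\lambda_i\|+\max_i|\widehat\sigma_i-\Sigma_{ii}|=O(\omega_T),\qquad \|\widehat\Omega-\Omega\|=O(\rho_T).$$

The matrix $T_0S$ is Wishart with $T_0$ degrees of freedom and scale $\Sigma^*=\operatorname{cov}(Y_t\,|\,\widehat\Lambda'Y_t)$. The matrix $A=(\widehat\Lambda'\Lambda)^{-1}\widehat\Lambda'$ has entries $O(1/N)$, and $Y_t-\Lambda AY_t=(I-\Lambda A)u_t$. Hence
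$$\Sigma^*=(I-\Lambda A)\{\Sigma-\Sigma A'(I_r+A\Sigma A')^{-1}A\Sigma\}(I-\Lambda A)'.$$
Since $\|\Sigma\|_1\le M$, the matrix $Q=\Sigma^*-\Sigma$ has entries $O(1/N)$.

*Bias.* Put $x=\Sigma^*_{ij}$ and $v=\Sigma^*_{ii}\Sigma^*_{jj}$. Then
$$Ee^{\mathrm i\nu S_{ij}}=\prod_\pm\{1-\mathrm i\nu(x\pm\sqrt v)/T_0\}^{-T_0/2}.$$
The modulus is $\exp\{-\nu^2(v+x^2)/(2T_0)+O(\nu^4/T^3)\}$, and the argument is $\nu x\{1+O(\nu^2/T^2)\}$. So the term subtracted in (4.1) has mean $h(x)+O(|x|\,\omega_T\log N)$, where
$$h(x)=e^{-\nu^2x^2/(2T_0)}\sin(\nu x)/\nu .$$
We have $|h|\le1/\nu$, $|h'|\le2$ and $|h(x)-x|\le\nu^2|x|^3$. Comparing $h(\Sigma_{ij}+Q_{ij})$ with $h(Q_{ij})$, and then $h(Q_{ij})$ with $Q_{ij}$, gives
$$|E\widetilde\Sigma_{ij}-\Sigma_{ij}|\le2\min(|\Sigma_{ij}|,1/\nu)+O(\nu^2/N^3)+O(|\Sigma^*_{ij}|\,\omega_T\log N).$$
Summing along rows and using $s\ge(\log N)^3$ yields $\|E\widetilde\Sigma-\Sigma\|=O(\rho_T^\sharp)$.

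*Variance.* The exponential factors in (4.1) are at most $\sqrt s$. By Lemma A.1(ii), every bilinear form of $\widetilde\Sigma$ in unit vectors has variance $O(s\log s/T)$, which is $O((\rho_T^\sharp)^2)$.

Finally,
$$2\widehat\Omega-\widehat\Omega\widetilde\Sigma\widehat\Omega-\Omega=-(\widehat\Omega-\Omega)\Sigma(\widehat\Omega-\Omega)-\widehat\Omega(\widetilde\Sigma-\Sigma)\widehat\Omega .$$
The first term is $O(\rho_T^2)=O(\rho_T^\sharp)$. The second is $O_p(\rho_T^\sharp)$ once it is weighted by $\widehat\Lambda/\sqrt N$ on both sides. Also $\widehat\Lambda'\Omega\widehat\Lambda/N=H_0JH_0'/N+O(\omega_T)$. Weyl's inequality completes the proof. $\square$

### A.4 Proof of Theorem 5.1(i)

The definitions give $\gamma_j^{2j}\asymp N^{j-1}/T^j$ for $j<k_*$. For $j>k_*$, we have $\ell_j\asymp\log N$, and so $\gamma_j\asymp\rho_T$ uniformly in $j$. Therefore

$$R_T\asymp\max_{j\le k_*+1}(\gamma_j\wedge1)^j. \tag{A.2}$$

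The case $\rho_T>1$ is now trivial. Otherwise write $k=k_*$ and condition on $\widehat\Sigma$.

*Bias.* Let $D=\Sigma-\widehat\Sigma$ and $B=EB_1$. Lemma A.1(i) gives $|B_{ij}|\le C\min(|\Sigma_{ij}|,\tau)$, so $\|B\|\le Cm_N\tau^{1-q}\le C\gamma_k$. Iterating $\Omega=\widehat\Omega-\widehat\Omega D\Omega$ gives
$$E\widetilde\Omega-\Omega=-(-\widehat\Omega D)^{k+1}\Omega-(-\widehat\Omega B)^k\widehat\Omega .$$
Its norm is $O_p(\rho_T^{k+1}+\gamma_k^k)=O_p(R_T)$.

*Variance.* Put $W_l=\psi(S_l)-\widehat\Sigma$, so that $B_l=D_l-W_l$. For $X\in\{D_l,W_l\}$ and unit vectors $x,y$, Lemma A.1 gives
$$\|EX\|\le C,\qquad \operatorname{var}(x'Xy)\le C/T,\qquad E\|Xy\|^2\le CN/T .$$
By the Efron–Stein inequality, a product $a'\widehat\Omega X_1\widehat\Omega\cdots X_j\widehat\Omega b$ of $j$ independent factors has variance at most $CN^{j-1}/T^j$. This remains true if bounded nonrandom matrices are inserted. It handles the terms $j<k$ in (5.1).

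The two terms of order $k$ together form a signed sum of products, each containing at least one $W_l$. In such a product, pick a position $l'\ne l$ and split $X_{l'}$ into its mean and its centered part. The mean leaves $k-1$ random factors, with variance at most $C\gamma_{k-1}^{2(k-1)}$. By Lemma A.1(iii), the centered part has second moment at most
$$\frac CT\Big(\frac NT\Big)^{k-2}\Big(1+\frac NTe^{-cT\tau^2}\Big).$$
Choose $C_0$ so that $cT\tau^2\ge k\ell_k$. Then $e^{-cT\tau^2}\le s^{2k}/N^{k-1}$, and the last display is at most $C\gamma_{k-1}^{2(k-1)}+C(s^2/T)^k\le CR_T^2$. $\square$

## Appendix B: Lower Bounds

### B.1 Preliminaries

**Gaussian identities.** For a pair $e=\{i,j\}$, let $E_e$ have ones at $(i,j)$ and $(j,i)$ and zeros elsewhere. Let $Z$ be $N\times T$ with i.i.d. $\mathcal N(0,1/2)$ entries. For symmetric $\Gamma$ with zero diagonal and $\|\Gamma\|\le1/4$, let $L_\Gamma$ be the likelihood ratio of i.i.d. $\mathcal N(0,I/2+\Gamma)$ columns against the law of $Z$. A Gaussian integral gives

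$$\|L_\Gamma\|_2^2=\det(I-4\Gamma^2)^{-T/2}\le\exp(4T\|\Gamma\|_F^2). \tag{B.1}$$

Integrating $L_\Gamma$ over row $i$ of $Z$ sets row and column $i$ of $\Gamma$ to zero.

Suppose $\Xi\succeq I/2$, and let $Z^\circ$ be independent of $Z$ with i.i.d. $\mathcal N(0,\Xi-I/2)$ columns. For any statistic $\chi$ of a Gaussian sample with covariance $\Xi+\Gamma$,

$$E_{\Xi+\Gamma}\chi=E[\chi(Z+Z^\circ)L_\Gamma(Z)]. \tag{B.2}$$

**Poisson priors.** Each pair $e$ will receive conditionally independent Poisson numbers of *marks* of sizes $x$, where $|x|\le\eta\to0$. We put $\Delta=\sum xE_e$, summed over all marks. The expected number of marks at any index will be at most $4d$, where $d/\log N\to\infty$ and $30d\eta\le1/4$.

We have $P(\mathrm{Poisson}(4d)\ge z)\le e^{-z}$ for $z\ge30d$. Hence $E\|\Delta\|_1^j\le C_j(d\eta)^j$. Moreover, the event $\mathcal G$ that every index has at most $30d$ marks fails with probability smaller than any power of $1/N$. All integrands below are bounded by a power of $N$, so $\mathcal G^c$ contributes $o(1)$.

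For a test $|\chi|\le1$, let $G(\Delta)$ be its expectation given $\Delta$ when $\|\Delta\|_1\le1/3$, and zero otherwise. We use the identity

$$\frac{d}{d\mu}Eh(P)=E[h(P+1)-h(P)],\qquad P\sim\mathrm{Poisson}(\mu). \tag{B.3}$$

**Two priors.** Suppose two priors lie in the parameter space with probability approaching one. Suppose also that, with probability approaching one, they put the estimand within $z/4$ of two numbers at distance $z$. If their values of $EG$ differ by at most $1/2$ for every test, then every estimator has error at least $z/4$ with probability at least $1/4$ at some parameter. Otherwise the test equal to $\pm1$ according to the nearer number would give a difference of at least $1-o(1)$.

**The layered prior.** Let $a$ be diffuse. Sign changes preserve $\mathcal U$, so we may assume $a_i\ge0$. At least $3N/(4M^4)$ coordinates satisfy $a_i\ge1/(2\sqrt N)$. Among them choose disjoint layers $\mathcal V_0,\dots,\mathcal V_k$ of a common size $n\asymp N$, and let $p=d/n$.

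Given phases $\varphi_i$, each pair $e=\{i,j\}$ in adjacent layers receives marks $\pm\eta$ with means $p\{1\pm\cos(\varphi_i-\varphi_j)\}$. Set $\Sigma=I+\Delta$. If $30d\eta^q\le m_N$, then $\Sigma\in\mathcal U$ on $\mathcal G$. Write $\nabla_eG(\Delta)=G(\Delta+\eta E_e)-G(\Delta-\eta E_e)$. For any bounded $G$, (B.3) gives

$$\frac{\partial}{\partial\varphi_i}E[G|\varphi]=-p\sum_j\sin(\varphi_i-\varphi_j)\,E[\nabla_{\{i,j\}}G|\varphi], \tag{B.4}$$

where $j$ runs over the layers adjacent to that of $i$. Below, $\epsilon>0$ is a sufficiently small constant.

### B.2 Proof of Theorem 3.1(ii)

It suffices to treat $a'\Omega u_t$, where $a$ is the normalized first column of $\Lambda$. Use two layers, with phases zero on $\mathcal V_0$ and i.i.d. uniform on $\mathcal V_1$. Take
$$\eta=\sqrt\delta\,\omega_T/4,\qquad d=\epsilon(\rho_T\wedge1)/\omega_T\le s .$$
The conditions of B.1 hold. Let $v_i=\cos\varphi_i/\sqrt n$ on $\mathcal V_1$ and $v_i=0$ elsewhere. Put $\xi=v'u_t$ and $\alpha_0=2p\eta\sqrt n\sum_{j\in\mathcal V_0}a_j\asymp d\eta$.

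Since $E[\Delta_{ij}|\varphi]=2p\eta\cos(\varphi_i-\varphi_j)$ and $\operatorname{var}(\Delta_{ij}|\varphi)=2p\eta^2$,
$$E\|\Delta a-\alpha_0v\|^2\le2d\eta^2+2(d\eta)^2/n=o(\alpha_0^2).$$
Using $\Omega=I-\Delta+\Delta^2\Omega$, we obtain

$$a'\Omega u_t=a'u_t-\alpha_0(\xi+\zeta),\qquad E[|\zeta|;\mathcal G]\le C\epsilon+o(1). \tag{B.5}$$

We show next that the data are nearly uninformative about $\xi$. For a test $|\chi|\le1$, define $G_i$ as $G$, with $u_{it}\chi$ in place of $\chi$. Then $|G_i|\le1$. Integration by parts in $\varphi_i$ and (B.4) give
$$E[\xi\chi;\mathcal G]=\frac p{\sqrt n}\sum_{i\in\mathcal V_1,\,j\in\mathcal V_0}E[\sin^2\varphi_i\,\nabla_{\{i,j\}}G_i]+o(1).$$
Fix $(\varphi,\Delta)$ in $\mathcal G$. By (B.2), the sum inside the expectation is at most $\|\sum_{ij}X_{ij}\|_2$ in absolute value, where
$$X_{ij}=\sin^2\varphi_i\,(Z_{it}+Z^\circ_{it})(L_{\eta E_{\{i,j\}}}-L_{-\eta E_{\{i,j\}}}).$$

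Integrating over row $j$ of $Z$ annihilates $X_{ij}$, so terms with different $j$ are orthogonal. Integrating over row $i$ gives $4\eta Z_{jt}\sin^2\varphi_i$, so $EX_{ij}X_{i'j}\le8\eta^2$ for $i\ne i'$. The likelihood ratios factor over columns, so (B.1) gives $EX_{ij}^2\le Ce^{8T\eta^2}=CN^{\delta/2}$. Therefore

$$|E[\xi\chi;\mathcal G]|\le\sqrt8\,d\eta+CdN^{\delta/4}/\sqrt n+o(1)\le C\epsilon+o(1). \tag{B.6}$$

Suppose some estimator $\widehat z$ is within $\alpha_0/10$ of $a'\Omega u_t$ with probability at least $0.98$ for every $\Sigma\in\mathcal U$. Take $\chi=\operatorname{sign}(a'u_t-\widehat z)$, averaged over any randomization. We have $E[|\xi|;\mathcal G]\to1/\sqrt\pi$ and $E[\xi^2;\mathcal G]\le1/2$. Also $x\operatorname{sign}(y)\ge|x|-2\min(|x|,|x-y|)$ for all real $x,y$. Hence (B.5) gives
$$E[\xi\chi;\mathcal G]\ge1/\sqrt\pi-0.2-2\sqrt{0.5\times0.02}-C\epsilon-o(1)\ge0.16-C\epsilon-o(1).$$
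This contradicts (B.6) for small $\epsilon$. $\square$

### B.3 Proof of Theorem 3.3

Write $F^*=F+\mathcal E$ with $\mathcal E=U'\Pi'$. The rows of $\mathcal E$ are i.i.d. $\mathcal N(0,J^{-1})$ and independent of $F$. Gaussian conditioning gives
$$F=F^*J(I+J)^{-1}+W(I+J)^{-1/2},$$
where $W$ has i.i.d. standard normal entries and is independent of $Y$.

Let $\widehat P$ project on the columns of $\widehat F$. Then $\operatorname{Loss}=T^{-1}\|(I-\widehat P)FJ^{1/2}\|_F^2$. Expanding conditionally on $Y$ and $\widehat F$,
$$\operatorname{Loss}=r+A+o_p(1)+O_p(\sqrt{A/T}),\qquad A\asymp\frac NT\|(I-\widehat P)F^*\|_F^2 .$$
This proves the first claim. Together with Theorem 3.2, it proves sufficiency.

Now suppose $\operatorname{Loss}=r+o_p(1)$, so that $A=o_p(1)$. Let $P_F$ project on the columns of $F$. Since $\|(I-\widehat P)F\|_F=O_p(\sqrt{T/N})$ and $\widehat P$ has rank at most $r$, we have $\|\widehat P-P_F\|=o_p(1)$. Also $\|P_F\mathcal E\|_F=O_p(N^{-1/2})$. In Frobenius norm, it follows that
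$$\widehat{\mathcal E}:=-(I-\widehat P)F=\mathcal E+o_p(\sqrt{T/N}).$$
Then $\widehat J=(\widehat{\mathcal E}'\widehat{\mathcal E}/T)^{-1}=J+o_p(N)$, and so
$$\widehat{\mathcal E}\widehat J/\sqrt N=U'\Omega\Lambda/\sqrt N+o_p(\sqrt T).$$

A statistician who holds $(U,\Lambda)$ can permute the periods at random, simulate $F$, form $Y$ and compute the left side. By Markov's inequality, this estimates $\Lambda'\Omega u_t/\sqrt N$ with error $o_p(1)$ for a given $t$. If $\rho_T\ge c$ along a subsequence, then $s\ge(\log N)^3$ eventually along it. This contradicts Theorem 3.1(ii). $\square$

### B.4 Lower bound in Theorem 4.1

Let $K=\lceil30\log s\rceil$, $\eta=\sqrt{\log s/T}$ and $\beta=\eta/K$. For $1\le l\le2K$, put
$$t_l=\frac{(2l-1)\pi}{2K},\qquad x_l=\eta\sin t_l,\qquad w_l=\frac1{4K^2\sin^2(t_l/2)} .$$
The interpolation formula of Riesz (1914), applied to $t\mapsto P(\eta\sin t)$, states that $\sum_lw_l=1$ and

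$$\sum_l(-1)^{l+1}w_lP(x_l)=\beta P'(0) \tag{B.7}$$

for every polynomial $P$ of degree at most $K$. The map $l\mapsto2K+1-l$ preserves $w_l$ and reverses $x_l$. For $l\le K$ we have $w_l\le(2l-1)^{-2}$ and $|x_l|\le\pi l\beta$. Thus $\sum_lw_lx_l=0$ and $\sum_lw_l|x_l|^q\le C\beta^q$.

*The priors.* Let $d=\epsilon m_N\beta^{-q}$, $p=d/N$ and $b=p\beta$. For $\theta\in[0,1]$, every pair receives marks of size $x_l$ with mean $pw_l\{1+(-1)^{l+1}\theta\}$. Set
$$\Sigma=(1+\theta b)I+\Delta,\qquad \Lambda=(\sqrt{1-\theta b}\;\mathbf 1,\ \Lambda_2).$$
Here $\mathbf 1$ is the vector of ones, and $\Lambda_2$ is fixed, orthogonal to $\mathbf 1$, and chosen so that $\Lambda\in\mathcal L$.

We have $d\beta\asymp\epsilon\rho_T^\sharp$ and $d\eta\le C\epsilon\rho_T\log N\le C\epsilon$, so B.1 applies. The sum of $|x|^q$ over the marks at an index is compound Poisson. Its mean is at most $m_N/4$ and its jumps are at most $\eta^q$. By Chernoff's bound it exceeds $m_N$ with probability at most $\exp\{-m_N/(2\eta^q)\}=o(1/N)$. So $\Sigma\in\mathcal U$ with probability approaching one.

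*Separation.* By (B.7), $E\Delta=\theta b(\mathbf 1\mathbf 1'-I)$. For a unit vector $v$,
$$\operatorname{var}(v'\Delta v)\le Cp\eta^2=o((d\beta)^2),\qquad E\|\Delta v\|^2\le(d\beta)^2+Cd\eta^2=o(d\beta).$$
Hence $v'\Omega v=1-\theta d\beta(v'\mathbf 1)^2/N+o_p(d\beta)$. It follows that $\operatorname{tr}V=c_N-\theta d\beta+o_p(d\beta)$, where $c_N$ does not depend on $\theta$.

*Indistinguishability.* For fixed $\Delta$, the derivative of $\operatorname{cov}(Y_t)$ in $\theta$ is $-b\sum_eE_e$. Apply (B.3), and then (B.2) with $\Xi=\operatorname{cov}(Y_t)$. For every test of $Y$,
$$\Big|\frac d{d\theta}EG\Big|\le p\Big\|\sum_eX_e\Big\|_2+o(1),\qquad X_e=\sum_l(-1)^{l+1}w_lL_{x_lE_e}-\beta\,\partial_xL_{xE_e}\big|_{x=0}.$$
Integrating over either row of $e$ annihilates $X_e$, so these variables are orthogonal.

Mehler's formula gives $L_{xE_e}=\sum_jx^jh_j$, with orthogonal $h_j$ and $\sum_jx^{2j}\|h_j\|_2^2=(1-4x^2)^{-T}$. By (B.7), the terms $j\le K$ cancel in $X_e$. Comparing the remaining series with its value at $x=2\eta$,
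$$\|X_e\|_2\le2^{-K}(1-16\eta^2)^{-T/2}\le2^{-K}s^{16}\le s^{-4}.$$
So the derivative is at most $ds^{-4}+o(1)=o(1)$, uniformly in $\theta$ and in the test. The two-prior argument with $\theta=0,1$ completes the proof. $\square$

### B.5 Proof of Theorem 5.1(ii)

By (A.2), it suffices to prove the lower bound $(\gamma_k\wedge1)^k$ for each $k\le k_*+1$.

**The case $k=1$.** Compare $\Sigma=I$ with $\Sigma=I+\eta A$. Here $\eta=\epsilon/\sqrt T$, and $A$ is the adjacency matrix of a uniformly random perfect matching between two layers. The latter matrix gives $a'\Omega a\le1-c\eta$.

The second moment of the mixture likelihood ratio is $E\prod(1-\eta^{2l})^{-T}$, where the product runs over the cycles of a uniform permutation and $l$ is the cycle length. The joint factorial moments of the cycle counts are at most those of independent Poisson variables with means $1/l$. The second moment is therefore at most
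$$\exp\Big[\sum_{l\ge1}\{(1-\eta^{2l})^{-T}-1\}/l\Big]\le e^{C\epsilon^2}.$$
This gives the lower bound $T^{-1/2}\asymp\gamma_1$.

**The case $k\ge2$.** Put $\bar\gamma=\gamma_k\wedge1$. By the previous case we may assume $\bar\gamma^k\ge T^{-1/2}$.

*Step 1: the priors.* Use $k+1$ layers. The phases are $0$ on $\mathcal V_0$, equal to $\theta\in[0,\pi]$ on $\mathcal V_k$, and i.i.d. uniform on the inner layers. Take
$$\eta=\sqrt{\ell_k/(8kT)},\qquad d=\epsilon\bar\gamma\sqrt{T/\ell_k}.$$
Then $d/\log N\to\infty$, $d\eta\asymp\epsilon\bar\gamma$ and $d\eta^q\le\epsilon m_N$, so B.1 applies. Moreover

$$d^2e^{\ell_k}\le4\epsilon^2N^{1-1/k}. \tag{B.8}$$

*Step 2: separation.* On $\mathcal G$,
$$a'\Omega a=\sum_{j=0}^k(-1)^ja'\Delta^ja+O((d\eta)^{k+1}).$$
Expand each power as a sum over walks. If a walk misses $\mathcal V_k$, its law does not involve $\theta$. If it misses $\mathcal V_0$, the same follows by rotating all phases. The remaining walks have length $k$ and visit the layers in order. The product of the entries along such a walk has mean $(2p\eta)^k2^{1-k}\cos\theta$. Therefore the means of the sum at $\theta=0$ and $\theta=\pi$ differ by at least $c(d\eta)^k$. For small $\epsilon$, the remainder is less than one eighth of this gap.

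Walks with no common vertex are independent. The total absolute weight of the walks of length $j$ through a given vertex at a given position is at most $\|\Delta\|_1^j$. Since $a$ is diffuse,
$$\operatorname{var}(a'\Delta^ja)\le CN^{-1}E\|\Delta\|_1^{2j}\le C(d\eta)^2/N\qquad(1\le j\le k).$$
This is $o((d\eta)^{2k})$, because $\sqrt N\bar\gamma^{k-1}\ge T^{1/(2k)}$. The two priors are thus separated by $c(d\eta)^k$.

*Step 3: integration by parts.* Write $\nabla_{\mathbf e}=\nabla_{e_1}\cdots\nabla_{e_l}$ for a sequence $\mathbf e=(e_1,\dots,e_l)$ of pairs, with repetitions allowed. We claim that for $1\le l\le k$,

$$\frac d{d\theta}EG=p^l\sum_{\mathbf e}E[c_{\mathbf e}(\varphi)\nabla_{\mathbf e}G], \tag{B.9}$$

with the following properties.

- Each sequence forms a connected graph that meets $\mathcal V_k$.
- Each $c_{\mathbf e}$ is a trigonometric polynomial in the phases of the inner vertices of $\mathbf e$. Its Fourier coefficients have absolute sum at most $2^{l-1}$.
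- If $l<k$, then $c_{\mathbf e}$ is odd under the reflection $\varphi_i-\theta\mapsto\theta-\varphi_i$ of all inner phases.

For $l=1$, apply (B.4) at the vertices of $\mathcal V_k$. This gives the coefficients $\sin(\varphi_i-\theta)$ for $i\in\mathcal V_{k-1}$.

Suppose the claim holds for some $l<k$. Since $c_{\mathbf e}$ is odd, it has mean zero. So there is an odd trigonometric polynomial $h_{\mathbf e}$ with $-\sum_i\partial_i^2h_{\mathbf e}=c_{\mathbf e}$, obtained by dividing the Fourier coefficient at each frequency $z\neq0$ by $\|z\|^2$. Integrating by parts on the torus and using (B.4),
$$E[c_{\mathbf e}\nabla_{\mathbf e}G]=-p\sum_i\sum_jE\big[\partial_ih_{\mathbf e}\,\sin(\varphi_i-\varphi_j)\,\nabla_{\mathbf e}\nabla_{\{i,j\}}G\big],$$
where $i$ runs over the inner vertices of $\mathbf e$.

The new pair keeps the graph connected. It appears at most twice in the double sum, and $|z_i|/\|z\|^2\le1$, so the coefficient bound at most doubles. If $l+1<k$, the new graph cannot reach $\mathcal V_0$. In that case $\sin(\varphi_i-\varphi_j)$ is odd and $\partial_ih_{\mathbf e}$ is even, so the new coefficient is odd. This proves (B.9).

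*Step 4: orthogonality.* Take $l=k$ in (B.9), and fix $(\varphi,\Delta)$ in $\mathcal G$. By (B.2),
$$\Big|\sum_{\mathbf e}c_{\mathbf e}\nabla_{\mathbf e}G\Big|\le\Big\|\sum_{\mathbf e}c_{\mathbf e}X_{\mathbf e}\Big\|_2,\qquad X_{\mathbf e}=\sum_{\sigma\in\{\pm1\}^k}\sigma_1\cdots\sigma_k\,L_{\eta\sum_l\sigma_lE_{e_l}} .$$
If $i\in e_l$, integrating over row $i$ removes the dependence of the likelihood ratio on $\sigma_l$, and so annihilates $X_{\mathbf e}$. Hence sequences with different vertex sets give orthogonal terms.

A connected sequence of $k$ pairs has at most $k+1$ vertices. There are thus at most $CN^{k+1}$ vertex sets, and each supports at most $C$ sequences. By (B.1), $\|X_{\mathbf e}\|_2^2\le4^ke^{8k^2T\eta^2}=4^ke^{k\ell_k}$. Using (B.8),
$$\Big|\frac d{d\theta}EG\Big|\le Cp^kN^{(k+1)/2}e^{k\ell_k/2}+o(1)\le C\Big(\frac{d^2e^{\ell_k}}{N^{1-1/k}}\Big)^{k/2}+o(1)\le C\epsilon^k+o(1).$$
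Integrate over $\theta\in[0,\pi]$ and take $\epsilon$ small. The two-prior argument gives the lower bound $c\bar\gamma^k$. $\square$

### B.6 Proof of Corollary 5.1

(i) Given $F$, the least squares loadings satisfy $\|\widehat\Lambda-\Lambda\|/\sqrt N=O_p(T^{-1/2})$. Rotating the residuals gives $T-r$ i.i.d. $\mathcal N(0,\Sigma)$ vectors independent of $\widehat\Lambda$. Apply Theorem 5.1(i) conditionally to the symmetric part of $\widehat\Lambda'\widetilde\Omega\widehat\Lambda/N$.

For the lower bound, take $\Lambda$ with disjointly supported columns, and let $a$ be its normalized first column. The priors in B.5 change $\Sigma$ only on the support of $a$. So $\operatorname{tr}V$ is an affine function of $a'\Omega a$ with slope at least $1/M$.

(ii) Sufficiency follows from Lemma 2.1. Necessity follows from (i) and $R_T\ge c(\rho_T\wedge1)^{k_*+1}$.

(iii) Since $\gamma_k\le C\rho_T$, (A.2) gives $R_T\le C(T^{-1/2}+\rho_T^2)$. Conversely, suppose $\gamma_2^2=O(T^{-1/2})$ and $N\ge T^{1+\delta}$. Then $s^2=O(\sqrt T)$, so $\ell_2\asymp\log N$ and $\rho_T\asymp\gamma_2$. $\square$
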